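# Inherited Calibration: The Exact Value of Old Labels for Certifying a Retrained OOD Detector

Claude

*Autonomous unpublished manuscript*

## Abstract

Human-in-the-loop out-of-distribution (OOD) detectors such as ASAT retrain their scoring function on the labels they also need for calibrating its false positive rate (FPR). The version of ASAT that carries a guarantee therefore restarts calibration at every update. We ask how much the old labels can still say about a model that was trained on them. Suppose that, after $n$ labels, $\rho_n$ bounds the variance of the model's loss and $\rho_j$ bounds the variance of its change over the last $j$ labels. For real-valued losses, we prove that the minimax mean squared error for the model's risk is exactly
$$V=\frac{\rho_n}{n}+\sum_{j=1}^{n-1}\frac{\rho_j}{j(j+1)},$$
for every $n$ and every nondecreasing $\rho$. One estimator with no tuning attains this value for all $\rho$, and the lower bound covers estimators that can rerun the training. For binary detectors with $m$ post-training labels, we give FPR bounds that are valid for every learner. Their margin is $\sqrt V+1/m$ up to logarithms, and both terms are necessary. We then obtain a version of ASAT that controls FPR at all times and never restarts. When the learned detectors settle, about $\sqrt n\log n$ fresh labels per update give the same leading-order margin as a scoring function that was fixed from the start.

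## 1 Introduction

An OOD detector sends suspicious inputs to a human, and the resulting labels can be used to improve it. The ASAT framework of Yamada, Vishwakarma and Korlakai Vinayak (2026) uses these labels to retrain the scoring function and to choose a threshold with FPR at most $\alpha$. It offers two ways to estimate the FPR of a newly trained score, and each has a drawback.

**1) Reusing all labels gives no guarantee.** The practical algorithm evaluates the new score on its own training points. A learner that memorizes those points can make this estimate nearly zero, whatever the true FPR is.

**2) Restarting is slow.** The calibration-safe variant uses only labels that arrive after training. To certify a margin $\varepsilon$, every update must wait for order $\varepsilon^{-2}$ new labels. This holds even after a long deployment, and even if the update changes almost no decisions.

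> **Question:** What is the most that old labels can tell us about the FPR of a detector trained on them, when the training procedure is arbitrary?

The answer depends on *churn*, the disagreement between the new detector and its predecessors. An old label is useless for testing the new detector directly, but it remains a valid test point for every detector built before it arrived.

**Our Contribution.**

1. We compute the exact error of an estimator that telescopes over past detectors. We prove that it is exactly minimax at every sample size and for every nondecreasing churn profile (Proposition 1). The closest earlier guarantee (Pardeshi et al., 2025) can be of order $n^{-1/2}$ where the true answer is of order $(\log n)/n$.
2. We give FPR confidence bounds that need no stability assumption and adapt to the churn that occurs. Lower bounds match both terms of the margin (Proposition 2).
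3. We use these bounds to control FPR at all times in ASAT without restarts. The logarithmic penalty for the number of updates multiplies only the churn and a $1/m$ term (Proposition 3).

| Calibration | Uses old labels | Valid for every learner | Margin, up to logarithms |
|---|---|---|---|
| All-history | ✓ | ✗ | $n^{-1/2}$ (nominal) |
| Post-training | ✗ | ✓ | $m^{-1/2}$ |
| Inherited (this paper) | ✓ | ✓ | $\sqrt V+1/m$ |

*Table 1: Three ways to calibrate with $n$ labels, of which the last $m$ are fresh. For binary detectors, $V\le 1/m$ always holds.*

## 2 Preliminaries

### 2.1 Problem Setting

**Data Stream.** Inputs are i.i.d. from a mixture of an OOD distribution $\mathcal D_0$ and an in-distribution (ID) law $\mathcal D_1$. A *detector* is a function $h:\mathcal X\to\{0,1\}$, such as $\mathbf 1\{g>\lambda\}$ for a score $g$ and threshold $\lambda$. It accepts $x$ as ID when $h(x)=1$ and flags it otherwise.

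We write $P=\mathcal D_0$. The symbols $Pf$ and $\operatorname{Var}(f)$ denote the mean and variance of $f(x)$ for a fresh $x\sim P$, with $f$ held fixed. Thus $\mathrm{FPR}(h)=Ph$. Throughout, $0<\alpha\le 1/2$ and $0<\delta<1/4$.

**Calibration Points.** ASAT labels every flagged input, and labels each accepted input with probability $p$. We toss this $p$-coin for every input, which requires no additional labels. The OOD inputs whose coin lands heads are the *calibration points* $X_1,X_2,\dots$. Let $\mathcal F_u$ be the full history through $X_u$. Then $X_u\sim P$ is independent of $\mathcal F_{u-1}$.

Little is lost by calibrating on these points alone. For a fixed deployed detector with FPR $\alpha$, the asymptotic variance exceeds that of ASAT's importance-weighted estimate by the factor $1/(1-\alpha+\alpha p)$. Training may use all labels.

**Learners and Instances.** A *learner* produces functions $h_1,\dots,h_n$, where $h_u$ is determined by $\mathcal F_{u-1}$. We set $h_0=0$, and the target is $Ph_n$. An *instance* is a learner together with a distribution $P$ on some Euclidean space. It has *$m$ fresh points* if $h_{n-m+1}=\dots=h_n$.

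Estimators may be randomized and may depend in any way on $X_1,\dots,X_n$ and on the learner. A statistic $U$ is a *level-$\delta$ upper bound* on a family of instances if $\Pr(U\ge Ph_n)\ge1-\delta$ on each of them.

**Churn Profiles.** A *profile* is a sequence $0=\rho_0\le\rho_1\le\dots\le\rho_n$, where $\rho_j$ will bound the size of $h_n-h_{n-j}$. With $\Delta_s=\rho_s-\rho_{s-1}$, define
$$V(\rho):=\frac{\rho_n}{n}+\sum_{j=1}^{n-1}\frac{\rho_j}{j(j+1)}=\sum_{s=1}^n\frac{\Delta_s}{s}.$$

## 3 Methodology

### 3.1 The Inherited Estimator

Write $h_n$ as the sum of its updates, and average each update over the points it has not seen:
$$\widehat H_n:=\sum_{k=1}^n\frac1{n-k+1}\sum_{u=k}^n(h_k-h_{k-1})(X_u).\tag{1}$$
Decompositions of this kind appear in multilevel Monte Carlo (Giles, 2008) and recursive PAC-Bayes (Wu et al., 2024). We group the terms by sample. Summation by parts gives $\widehat H_n=\sum_u f_u(X_u)$, where
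$$f_u:=\sum_{k\le u}\frac{h_k-h_{k-1}}{n-k+1}=\frac{h_u}{n}+\sum_{v<u}w_v(h_u-h_v),\qquad w_v:=\frac1{(n-v)(n-v+1)}.\tag{2}$$
Each $f_u$ is determined before $X_u$ arrives, and $\sum_uf_u=h_n$. Since $\sum_{v\le n-m}w_v=1/m-1/n$, detectors with $m$ fresh points satisfy $|f_u|\le1/m$.

### 3.2 Upper Confidence Bounds

Let $\mathcal B_m=\{m2^{-i}:1\le i\le\lceil\log_2m\rceil+1\}$. For functions $r=(r_1,\dots,r_n)$ with $|r_u|\le1/m$, put
$$\Phi_{m,L}(r):=\min_{b\in\mathcal B_m}\frac1b\Big[L-\sum_{u=1}^n\log\big(1-b\,r_u(X_u)\big)\Big].$$
This is a betting bound for $\sum_uPr_u$, in the style of Waudby-Smith and Ramdas (2024). It requires no knowledge of the churn.

We also use a standard stitched iterated-logarithm boundary (cf. Howard et al., 2021). Fix $q\in(1,2]$ and let
$$\ell_n:=\log\frac{4q(\lceil\log_qn\rceil+1)^q}{(q-1)\delta},\qquad \psi_n:=\sqrt{\frac{2q\alpha(1-\alpha)\ell_n}{n}}+\frac{2\ell_n}{3n}.$$
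Then $\psi_n\sim q\sqrt{2\alpha(1-\alpha)\log\log n/n}$. This is the margin one would use for a score that never changes.

### 3.3 Learning Thresholds

Fix update times $0=\tau_0<\tau_1<\cdots$, counted in calibration points. Block $k$ is $(\tau_{k-1},\tau_k]$ and has length $m_k$. At its start, the system trains a score $g_k$ by any method. It also picks a threshold grid $\Lambda_k\ni+\infty$ whose size is at most a preset number $J_k$.

Let $a_u$ be the detector deployed when $X_u$ arrives. At the end of block $k$, write $n=\tau_k$ and $m=m_k$, and consider a candidate $h=\mathbf 1\{g_k>\lambda\}$. Apply (2) to the sequence $a_1,\dots,a_{n-m},h,\dots,h$ and set $r_u^h=f_u-a_u/n$. Explicitly,
$$r^h_u=\begin{cases}\sum_{v<u}w_v(a_u-a_v),&u\le n-m,\\[2pt] (h-a_u)/n+\sum_{v\le n-m}w_v(h-a_v),&u>n-m.\end{cases}\tag{3}$$
With $L_k=\log\big(4k(k+1)J_k|\mathcal B_m|/\delta\big)$, the certificate is
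$$U_k(h):=\frac1n\sum_{u=1}^na_u(X_u)+\psi_n+\Phi_{m,L_k}(r^h).\tag{4}$$
The first two terms bound the average FPR of everything deployed so far. The last term bounds the candidate's excess over that average. The threshold is then chosen as follows.

> $$\widehat\lambda_k:=\min\{\lambda\in\Lambda_k:\ U_k(\mathbf 1\{g_k>\lambda\})\le\alpha\},\qquad\min\emptyset:=+\infty.\tag{Q}$$

**Algorithm 1 (ASAT with inherited calibration).** Start by flagging every input. For $k=1,2,\dots$:

1. Train $g_k$ on all available data and choose $\Lambda_k$.
2. Keep the current detector running while $m_k$ calibration points arrive.
3. Solve (Q) and deploy $\mathbf 1\{g_k>\widehat\lambda_k\}$.

## 4 Theoretical Analysis

The first result allows real-valued $h_u$, so it applies to the loss of any online learner.

**Proposition 1 (Exact minimax error).**

a) *On every instance with $\mathbb E\,Ph_u^2<\infty$ for all $u$, the error $\widehat H_n-Ph_n$ has mean zero, and*
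$$\mathbb E(\widehat H_n-Ph_n)^2=\mathbb E\Big[\frac{\operatorname{Var}(h_n)}{n}+\sum_{j=1}^{n-1}\frac{\operatorname{Var}(h_n-h_{n-j})}{j(j+1)}\Big].$$

b) *For a profile $\rho$, let $\mathcal C(\rho)$ consist of those instances with $\operatorname{Var}(h_n-h_{n-j})\le\rho_j$ almost surely for $1\le j\le n$. Then*
$$\inf_{\text{estimators }T}\ \sup_{\mathcal C(\rho)}\ \mathbb E(T-Ph_n)^2=V(\rho),$$
*and $\widehat H_n$ attains the infimum.*

**Interpretation.** The first term is the error we would have if all $n$ labels were fresh. The sum is the entire cost of having trained on them. Only differences from the final model appear, so a long and winding training path is not charged for its length. Knowing the profile, cross-validating, or inspecting the training code cannot improve the worst case.

We next consider binary detectors and confidence bounds.

**Proposition 2 (Optimal safety margin).** *Consider instances with binary $h_u$ and $m$ fresh points.*

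a) *With $L'=\log(|\mathcal B_m|/\delta)$, the statistic $U=\Phi_{m,L'}(f)$ is a level-$\delta$ upper bound on all such instances. With probability at least $1-\delta$,*
$$U-Ph_n\le5\sqrt{V_nL'}+\frac{8L'}m,\qquad V_n:=\frac{Ph_n}{n}+\sum_{j=m}^{n-1}\frac{P(h_n\ne h_{n-j})}{j(j+1)}.$$

b) *Let $\rho$ be a profile with $\rho_{m-1}=0$ and $\rho_n=\alpha$. Put $V=V(\rho)$ and $L=\log(1/\delta)$. Consider the family with $P(h_n\neq h_{n-j})\le\rho_j$ almost surely for $1\le j\le n$. On this family, $\widehat H_n+\sqrt{2VL}+4L/(3m)$ is a level-$\delta$ upper bound.*

*Conversely, suppose $0<\varepsilon\le1/4$, $L\ge2/\varepsilon$ and $m^2V\ge32L/\varepsilon^4$. For every level-$\delta$ upper bound $U$ on the family, some member satisfies*
$$\Pr\Big(U-Ph_n\ge(1-3\varepsilon)e^{-\alpha}\sqrt{2VL}\Big)\ge\varepsilon/2 .$$

c) *Let $m<n$, and let $U$ be a level-$\delta$ upper bound on all binary instances with $m$ fresh points. On some instance, the following holds with probability at least $1/4$: the detectors $h_1,\dots,h_n$ agree $P$-almost everywhere and have FPR $\alpha$, and yet*
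$$U-\alpha\ge\tfrac12(1-\alpha)\big(1-(4\delta)^{1/m}\big).$$

**Interpretation.** When $L\to\infty$ and $m^2V/L\to\infty$, part b) determines the best margin to within the factor $e^{-\alpha}$, which is about $0.95$ at $\alpha=0.05$. The bound in c) has order $L/m$ for $\delta\le1/8$ and $m\ge L$. Thus both terms in a) are needed, up to constants and the difference $L'-L=\log|\mathcal B_m|=O(\log\log m)$.

In particular, suppose the history is long and the churn is small. Then a margin $\varepsilon$ takes about $1/\varepsilon$ fresh labels, whereas restarting takes about $1/\varepsilon^2$.

For the last result, fix a block $k$, with $n=\tau_k$ and $m=m_k$. Put $\omega_v=w_v$ for $v\le n-m$ and $\omega_v=n^{-2}$ for $n-m<v\le n$, so that $\sum_v\omega_v\le1/m$.

Let $h_k^\star$ be $g_k$ thresholded at the smallest $\lambda\in\Lambda_k$ with FPR at most $\alpha$, and set $h_0^\star=0$. For $v$ in block $l$, let $a_v^\star=h^\star_{l-1}$ be the ideally calibrated version of $a_v$. Define
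$$\Gamma_k(h):=\sum_{v\le n}\omega_vP(h\ne a_v),\qquad\Gamma_k^\star:=\sum_{v\le n}\omega_vP(h_k^\star\ne a_v^\star).$$
Finally, let $\eta_k$ be the largest gap between consecutive elements of $\{P(g_k>\lambda):\lambda\in\Lambda_k\}\cup\{1\}$.

**Proposition 3 (FPR control without restarts).** *For every $P$ and every training procedure, Algorithm 1 has the following properties on one event of probability at least $1-\delta$.*

a) *Every deployed detector has FPR at most $\alpha$.*

b) *For every $k$ and every candidate $h$,*
$$0\le U_k(h)-Ph\le2\psi_n+10\sqrt{\Gamma_k(h)L_k}+8L_k/m .$$

c) *Suppose $\tau_{k+1}\le2\tau_k$ for $k\ge1$, $\log J_k=O(\log n)$, and $m\psi_n/\log n\to\infty$. On runs with $\eta_k=o(\psi_n)$ and $\Gamma_k^\star\log n=o(\psi_n^2)$,*
$$\alpha-(2+o(1))\psi_n\le P(g_k>\widehat\lambda_k)\le\alpha .$$

**Discussion.** The slack $2\psi_n$ is what the same boundary guarantees for a fixed score: one $\psi_n$ is the margin and the other covers sampling error. Part c) permits $m\asymp\sqrt n\log n$, so every deployed score may be trained on all but a vanishing fraction of the history. Restarting on this schedule gives a margin of order $n^{-1/4}$, up to logarithms. By Proposition 2c), an assumption-free confidence bound with margin $O(\psi_n)$ needs $m=\Omega(\sqrt{n/\log\log n})$.

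The churn condition affects only the tightness of the certificate. Safety holds without it. Parts a) and b) also remain true if a model selection step, such as the one in ASAT, chooses to keep the current detector.

**Proof Sketch.** The error of $\widehat H_n$ is a martingale, and Helmert's identity turns its variance into the weighted churn. For the lower bounds, we build inputs with many coordinates. At each step the learner selects a coordinate that is blank on every point seen so far, so only later points carry information about it. For Proposition 3, the running average in (4) needs one time-uniform bound, and only the correction needs a union bound over updates. Appendix B gives the full proofs.

## 5 Examples

We report no experiments. The following examples are analytic.

**A Memorizing Detector.** Let $h_u$ accept $x$ when $x$ is strictly closer to a fixed ID sample than to each of $X_1,\dots,X_{u-1}$. The all-history average of $h_n$ is at most $1/n$, whatever the true FPR is. The post-training estimate rests on a single point.

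For $h_n(x)\ne h_{n-j}(x)$ to hold, every nearest neighbor of $x$ among $X_1,\dots,X_{n-1}$ must be one of the last $j$. By exchangeability this has probability at most $j/(n-1)$. Proposition 1a) therefore gives, for every $P$,
$$\mathbb E(\widehat H_n-Ph_n)^2\le\frac1{4n}+\frac{\log n}{n-1}.$$

**Converging Detectors.** Suppose $P(h_k^\star\ne h_\infty)=O(\psi_{\tau_k})$ for some detector $h_\infty$, and the schedule is as in Proposition 3c). The triangle inequality and (7) below give $\Gamma_k^\star=O(\psi_n/m)$. Hence $\Gamma_k^\star\log n=o(\psi_n^2)$, as that proposition requires.

## 6 Related Works

**FPR Control with Human Feedback.** Vishwakarma et al. (2024) give time-uniform FPR control for a fixed score. Yamada et al. (2026) add retraining and state a guarantee for post-training calibration. They also ask why evaluating a score on its training labels works well in their experiments. That is a different question from ours, since our estimator never evaluates a detector on its training points.

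**Evaluating Online Learners.** Progressive validation certifies an average of past models (Blum et al., 1999). For the current model, the closest work is OEUVRE (Pardeshi et al., 2025), a martingale estimator that uses two consecutive models and constant memory. Its mean squared error bound is $O(\max\{1/n,\sigma_n\})$, where $\sigma_n^2$ bounds the variance of a one-step change.

Proposition 1a) recovers this order without tuning. If variances are bounded and one-step changes in the second half of the run have variance at most $\sigma^2$, then $\operatorname{Var}(h_n-h_{n-j})=O(\min\{j^2\sigma^2,1\})$ for $j\le n/2$. The error is then $O(\sigma+1/n)$. The improvement can also be polynomial: for $\rho_j=j/n$, their bound is $O(n^{-1/2})$, while $V(\rho)\le(1+\log n)/n$.

Recursive PAC-Bayes (Wu et al., 2024) carries confidence across updates by telescoping over data suffixes. It adds one confidence bound per stage, so deviations accumulate where our analysis accumulates variances. We do not claim the telescoping idea, which also underlies estimation with nested missing data (Anderson, 1957). The weights $1/(j(j+1))$ occur in last-iterate analyses of stochastic gradient descent (Shamir and Zhang, 2013). To our knowledge, the exact error formula for adaptive learners, its minimax optimality, and the resulting certificates are new.

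**Certifying Model Updates.** Small disagreement is known to make two models cheap to compare (Renggli et al., 2019; Balachandran, 2026). Balachandran (2026) and Usama and Qadir (2026) handle sequences of updates by auditing each on fresh traffic. Cheng et al. (2026) study conformal prediction during sequential training, with coverage guarantees that sharpen as scores stabilize.

**Lower Bounds for Risk Estimation.** Nachum et al. (2025) prove lower bounds for $k$-fold cross-validation, whereas ours apply to every estimator. The device of a coordinate that is blank on the whole training set is borrowed from counterexamples to uniform convergence (Shalev-Shwartz et al., 2010).

## 7 Conclusion

Labels used for training keep a calibration value that is determined by the churn of the learner. A change made $s$ labels ago with variance $\Delta_s$ adds exactly $\Delta_s/s$ to the minimax error. As a result, ASAT can keep its entire calibration history while controlling FPR under arbitrary retraining.

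## 8 Limitations and Future Work

**Scope of the Lower Bounds.** They are worst-case results for statistics of the calibration points, and they ignore side information from the rest of the stream. The hard learner depends on the order of its data. For symmetric learners, leave-one-out estimates can do better (Rogers and Wagner, 1978), and we do not determine the minimax error for that case.

**Storage and Stationarity.** Algorithm 1 stores past detectors and evaluates them on later calibration points. All guarantees assume a fixed OOD distribution.

# Appendix

## A Glossary

| Symbol | Meaning |
|---|---|
| $P$, $X_u$ | OOD distribution and $u$th calibration point |
| $n$, $m$ | total and fresh numbers of calibration points |
| $h_u$, $a_u$ | learner's output and deployed detector before $X_u$ |
| $f_u$, $r_u^h$ | functions evaluated at $X_u$, from (2) and (3) |
| $\rho$, $\Delta_s$, $V(\rho)$ | churn profile, its increments, and the minimax error |
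| $\Phi_{m,L}$, $\psi_n$ | betting bound and fixed-score boundary |
| $\Gamma_k$, $\Gamma_k^\star$ | weighted churn of deployed and ideally calibrated detectors |

## B Proofs

**Proof Outline.** Lemmas 1 and 2 give the upper bounds. Lemma 3 reduces the lower bounds to a problem with independent samples. We use two published inequalities.

*Freedman (1975).* Let $(M_t)_{t\le N}$ be a martingale with $M_0=0$, increments bounded in absolute value by $c$, and conditional variances summing to at most $v$. For $\ell>0$,
$$\Pr\Big(\max_tM_t\ge\sqrt{2v\ell}+2c\ell/3\Big)\le e^{-\ell}.$$

*Van Trees (see Gill and Levit, 1995), Gaussian case.* Let $\theta$ have density $R^{-1}\cos^2(\pi\theta/2R)$ on $[-R,R]$. Any estimator of $\theta$ from $s$ independent $N(\theta,\sigma^2)$ draws has Bayes squared error at least $(s/\sigma^2+\pi^2/R^2)^{-1}$.

### B.1 Upper Bounds

The first lemma is Helmert's classical identity, applied to the functions in (2).

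**Lemma 1.** *For any seminorm induced by a positive semidefinite symmetric bilinear form,*
$$\sum_{u=1}^n\|f_u\|^2=\frac{\|h_n\|^2}{n}+\sum_{j=1}^{n-1}\frac{\|h_n-h_{n-j}\|^2}{j(j+1)}.$$

*Proof.* Let $T_u=\sum_{v\ge u}f_v$, so that $T_1=h_n$ and $T_n=f_n$. For $u<n$ and $j=n-u$, expanding $T_u=f_u+T_{u+1}$ gives
$$\|f_u\|^2+\frac{\|T_{u+1}\|^2}{j}-\frac{\|T_u\|^2}{j+1}=\frac{\|T_{u+1}-jf_u\|^2}{j(j+1)}.$$
By the first expression in (2),
$$T_{u+1}-jf_u=\sum_{v>u}(f_v-f_u)=\sum_{k>u}(h_k-h_{k-1})=h_n-h_u.$$
Sum over $u=1,\dots,n-1$. The terms in $T$ on the left telescope to $\|f_n\|^2-\|h_n\|^2/n$. ∎

**Proof of Proposition 1a).** We have $\widehat H_n-Ph_n=\sum_u(f_u(X_u)-Pf_u)$. The summands are martingale differences with conditional variances $\operatorname{Var}(f_u)$. The sum therefore has mean zero and second moment $\mathbb E\sum_u\operatorname{Var}(f_u)$. Apply Lemma 1 to the covariance form. This also proves the upper bound in Proposition 1b). ∎

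**Lemma 2.** *Let each $r_u$ be determined by $\mathcal F_{u-1}$, with $|r_u|\le1/m$. Let $Q$ be a random variable with $\sum_uPr_u^2\le Q\le4/m$, and let $L\ge1$. Each of the two inequalities*
$$\sum_uPr_u\ \le\ \Phi_{m,L}(r)\ \le\ \sum_uPr_u+5\sqrt{QL}+\frac{8L}m$$
*fails with probability at most $|\mathcal B_m|e^{-L}$.*

*Proof.* Fix $b\in\mathcal B_m$, so that $|br_u|\le1/2$. For $|y|\le1/2$ we have $1-y\le e^{-y}$ and $(1-y)^{-1}\le1+y+2y^2$. Successive conditioning shows that both products
$$\prod_u\big(1-br_u(X_u)\big)e^{bPr_u},\qquad\prod_u\frac{e^{-bPr_u-2b^2Pr_u^2}}{1-br_u(X_u)}$$
have expectation at most one. By Markov's inequality and a union bound, each is at most $e^L$ for all $b\in\mathcal B_m$, except with probability $|\mathcal B_m|e^{-L}$.

Taking logarithms in the first product gives the left inequality. The second gives
$$\Phi_{m,L}(r)\le\sum_uPr_u+\min_{b\in\mathcal B_m}(2bQ+2L/b).$$
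Let $b^*=\sqrt{L/Q}\in[1/2,\infty]$. If $b^*\ge m/2$, the choice $b=m/2$ bounds the minimum by $8L/m$. Otherwise, since $\min\mathcal B_m\le1/2$, the grid contains some $b\in(b^*/2,b^*]$. This choice bounds the minimum by $5\sqrt{QL}$. ∎

**Proof of the upper bounds in Proposition 2.** Lemma 1 in $L^2(P)$ gives $\sum_uPf_u^2=V_n\le1/m$. Part a) is Lemma 2 with $r=f$ and $Q=V_n$. For the first claim of b), apply Freedman's inequality to the increments $Pf_u-f_u(X_u)$. They are bounded by $2/m$, and their conditional variances sum to at most $V_n\le V$. ∎

### B.2 Lower Bounds

**The Staircase Experiment.** Choose a set of *ages* $A\subseteq\{1,\dots,n\}$. For each $s\in A$, choose a prior $\pi_s$ and a family of laws $\nu_{s,\theta}$ on $\mathbb R$. Independently for each $s\in A$, draw $\theta_s\sim\pi_s$ and observe $s$ independent samples from $\nu_{s,\theta_s}$. Given a function $\varphi$ with $\varphi(0)=0$, the target is
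$$\mu(\theta)=\mathbb E\,\varphi\Big(\sum_{s\in A}\xi_s\Big),\qquad\xi_s\sim\nu_{s,\theta_s}\text{ independent}.$$

**Embedding It in a Learning Problem.** Fix a large integer $N$. A *word* $S$ is a sequence of fewer than $n$ letters from $\{1,\dots,N\}$, and its age is $n-|S|$. An input $x$ consists of a tag $z\in\{1,\dots,N\}$ and one real coordinate $\xi_S$ for each word whose age lies in $A$.

For an array of parameters $\vartheta=(\vartheta_S)$, define $P_\vartheta$ as follows. The tag is uniform, and the coordinates are independent given the tag. If $z$ occurs in $S$, then $\xi_S=0$. Otherwise $\xi_S\sim\nu_{n-|S|,\vartheta_S}$.

Let $S_k$ be the word formed by the tags of $X_1,\dots,X_{k-1}$. Its age is $n-k+1$. The learner is
$$h_u(x)=\varphi\Big(\sum_{k\le u:\ n-k+1\in A}\xi_{S_k}\Big).$$
It is deterministic and does not depend on $\vartheta$. The coordinates used by $h_n$ but not by $h_{n-j}$ are the selected ones of age at most $j$. In particular, the instance has $m$ fresh points when $\min A\ge m$.

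**Lemma 3.** *Draw the $\vartheta_S\sim\pi_{n-|S|}$ independently, then draw $X_1,\dots,X_n$ i.i.d. from $P_\vartheta$. Put $\theta_s=\vartheta_{S_{n-s+1}}$. The joint law of $(\theta,X_1,\dots,X_n)$ can be generated by running the staircase experiment and applying to its observations a random map that does not depend on $\theta$.*

*Proof.* The tags are independent of $\vartheta$, so draw them first and condition on them. The words $S_k$ are now fixed, and $\theta$ has the product prior. The coordinates indexed by other words are independent of $\theta$ and of the selected coordinates, so they can be simulated from the priors.

Coordinate $S_k$ of $X_u$ is zero whenever the tag of $X_u$ occurs in $S_k$. This includes every $u<k$. Its remaining entries are at most $s=n-k+1$ independent draws from $\nu_{s,\theta_s}$, and they are independent across $k$ given $\theta$. Copy them from the $s$ staircase observations. ∎

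Hence every statistic in the learning problem is a randomized statistic in the staircase experiment. The two targets nearly coincide. A fresh tag avoids $S_n$ with probability at least $1-n/N$, and on that event $h_n$ has conditional mean $\mu(\theta)$. For binary $\varphi$ this gives
$$|P_\vartheta h_n-\mu(\theta)|\le n/N.\tag{5}$$

**Proof of the lower bound in Proposition 1b).** Fix $\varepsilon\in(0,1)$ and $R>0$. Take $A=\{s:\Delta_s>0\}$, $\varphi(y)=y$, $\nu_{s,\theta}=N(\theta,(1-\varepsilon)\Delta_s)$, and the cosine-squared priors on $[-R,R]$. Conditioning on the tag gives
$$\operatorname{Var}(h_n-h_{n-j})\le(1-\varepsilon)\rho_j+(n/N)(nR)^2,\qquad|P_\vartheta h_n-\mu(\theta)|\le n^2R/N.$$
If $\rho_j=0$, then $h_n=h_{n-j}$. So for large $N$, all these instances belong to $\mathcal C(\rho)$.

In the staircase experiment, $\mu(\theta)=\sum_s\theta_s$, and the $\theta_s$ are independent under the posterior. Their Bayes risks therefore add. Lemma 3, the van Trees inequality and the triangle inequality in $L^2$ give, for every estimator $T$,
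$$\sup_{\mathcal C(\rho)}\sqrt{\mathbb E(T-Ph_n)^2}\ \ge\ \Big[\sum_{s\in A}\Big(\frac{s}{(1-\varepsilon)\Delta_s}+\frac{\pi^2}{R^2}\Big)^{-1}\Big]^{1/2}-\frac{n^2R}N.$$
Let $N\to\infty$, then $R\to\infty$, then $\varepsilon\to0$. The right side tends to $\sqrt{V(\rho)}$. ∎

In the next two proofs, $\nu_{s,\theta}$ is Poisson with mean $\theta$ and $\varphi(y)=\mathbf 1\{y\ge1\}$. Thus $\mu(\theta)=1-\exp(-\sum_s\theta_s)$. Given a level-$\delta$ upper bound $U$ on the constructed instances, put $U'=U+n/N$. By (5) and Lemma 3, $U'$ is a randomized staircase statistic with
$$\Pr\big(U'<\mu(\theta)\big)\le\delta,\tag{6}$$
where the probability includes the draw of $\theta$.

**Proof of the lower bound in Proposition 2b).**

*Step 1: the prior.* Split the ages $m,\dots,n$ into groups using the intervals $[m(1+\varepsilon)^i,m(1+\varepsilon)^{i+1})$, $i\ge0$. Let $D_i$ be the sum of $\Delta_s$ over group $i$, and keep the groups with $D_i>0$. Let $s_i$ be the largest age in group $i$, and set $A=\{s_i\}$. Then
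$$\sum_iD_i=\alpha,\qquad V':=\sum_i\frac{D_i}{s_i}\ge\frac V{1+\varepsilon},\qquad\sum_i\frac1{s_i}\le\frac2{\varepsilon m}.$$
Write $\theta_i$ for the parameter at age $s_i$, and give it the uniform prior on $[(1-\varepsilon)D_i,D_i]$. Every resulting instance lies in the family, because
$$P(h_n\ne h_{n-j})\le\sum_{i:\,s_i\le j}D_i\le\rho_j.$$

*Step 2: a shift.* Put $t=(1-2\varepsilon)\sqrt{2L/V'}$, which is at most $\sqrt{2L/V}$. Set $\theta_i'=\theta_i+tD_i/s_i$. Let $G$ be the event that $\theta'$ lies in the support of the prior. The assumption on $m^2V$ gives
$$\Pr(G^c)\le\sum_i\frac{t}{\varepsilon s_i}\le\frac{2t}{\varepsilon^2m}\le\frac12 .$$
On $G$ we have $\sum_i\theta'_i\le\alpha$, so
$$\mu(\theta')-\mu(\theta)\ge e^{-\alpha}tV'\ge\frac{1-2\varepsilon}{\sqrt{1+\varepsilon}}\,e^{-\alpha}\sqrt{2VL}.$$

*Step 3: change of measure.* Draw $\theta$ from the prior conditioned on $G$. Under $\mathbb Q_0$, generate the staircase observations from $\theta$. Under $\mathbb Q_1$, generate them from $\theta'$. Let $E=\{U'<\mu(\theta')\}$.

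The density of $\theta'$ is at most twice the prior density, so (6) gives $\mathbb Q_1(E)\le2\delta$. For $a\ge0$,
$$\mathrm{KL}\big(\mathrm{Poi}(\theta)\,\|\,\mathrm{Poi}(\theta+a)\big)=a-\theta\log(1+a/\theta)\le a^2/(2\theta).$$
Consequently,
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\sum_is_i\frac{(tD_i/s_i)^2}{2(1-\varepsilon)D_i}=\frac{t^2V'}{2(1-\varepsilon)}\le(1-2\varepsilon)L.$$
If $\mathbb Q_0(E)\ge1-\varepsilon$, data processing would give
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\ge(1-\varepsilon)\log\frac1{2\delta}-\log2>(1-\varepsilon)L-2\ge(1-2\varepsilon)L,$$
which is a contradiction.

Hence, under the original prior, $G\cap E^c$ has probability at least $\varepsilon/2$. On this event, (5) gives
$$U-Ph_n\ge\mu(\theta')-\mu(\theta)-2n/N.$$
Since $(1-2\varepsilon)/\sqrt{1+\varepsilon}>1-3\varepsilon$, the claimed margin holds for large $N$. The probability bound holds on average over $\vartheta$, and hence for some fixed $\vartheta$. ∎

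**Proof of Proposition 2c).** Take $A=\{m,n\}$ and fix $\theta_n=-\log(1-\alpha)$. Let $\theta_m$ equal $0$ or $a$ with equal probabilities, where $e^{-am}=4\delta$. The target is $\alpha$ in the first case and $\mu_1=\alpha+(1-\alpha)(1-e^{-a})$ in the second.

When $\theta_m=a$, all $m$ observations of that age vanish with probability $4\delta$. Conditional on this, the data have the same law as when $\theta_m=0$. So (6) implies
$$\tfrac12\cdot4\delta\cdot\Pr(U'<\mu_1\mid\theta_m=0)\le\delta.$$
Therefore $\Pr(\theta_m=0,\ U'\ge\mu_1)\ge1/4$.

When $\theta_m=0$, every $h_u$ equals $h_1$ almost everywhere. Moreover $Ph_1=\alpha$, because the coordinate of the empty word is never blanked. Take $N$ with $n/N\le(\mu_1-\alpha)/2$, and fix a $\vartheta$ for which the event has probability at least $1/4$. ∎

### B.3 FPR Control at All Times

**Proof of Proposition 3a) and b).**

*Step 1: the running average.* Define
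$$M_n=\sum_{u\le n}\big(a_u(X_u)-Pa_u\big)\mathbf 1\{Pa_u\le\alpha\}.$$
This martingale has increments bounded by one and conditional variances at most $\alpha(1-\alpha)$. For each $i\ge0$, apply Freedman's inequality to $\pm M$ up to time $\lfloor q^i\rfloor$, with $\ell=\log\big(4q(i+1)^q/((q-1)\delta)\big)$.

If $i=\lceil\log_qn\rceil$, then $n\le q^i\le qn$. Also $\sum_{i\ge0}(i+1)^{-q}\le q/(q-1)$. So with probability at least $1-\delta/2$, we have $|M_n|\le n\psi_n$ for all $n$.

*Step 2: the correction.* Fix $k$ and a position in the grid $\Lambda_k$, and let $h$ be the corresponding candidate. It is determined by $\mathcal F_{n-m}$, and it enters (3) only for $u>n-m$. Thus $r_u^h$ is determined by $\mathcal F_{u-1}$. We also have
$$|r_u^h|\le\frac1m,\qquad\sum_ur_u^h=h-\frac1n\sum_ua_u.$$

Write $r_u^h=(f_u-h/n)+(h-a_u)/n$. Since $\sum_uf_u=h$, Lemma 1 gives
$$\sum_uP(f_u-h/n)^2=\sum_{v\le n-m}w_vP(h\ne a_v)\le\Gamma_k(h).$$
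Since $\omega_u\ge n^{-2}$, we also have $n^{-2}\sum_uP(h-a_u)^2\le\Gamma_k(h)$. Hence
$$\sum_uP(r_u^h)^2\le4\Gamma_k(h)\le4/m.$$

Apply Lemma 2 with $Q=4\Gamma_k(h)$. Over all blocks and grid positions, the total failure probability is at most $\sum_k2J_k|\mathcal B_{m_k}|e^{-L_k}=\delta/2$. Outside this failure event, for every $k$ and every candidate,
$$0\le\Phi_{m,L_k}(r^h)-\Big(Ph-\frac1n\sum_uPa_u\Big)\le10\sqrt{\Gamma_k(h)L_k}+\frac{8L_k}m.$$

*Step 3: induction.* Work on the intersection of the two good events. The first detector has FPR zero. Suppose that all detectors used through block $k$ have FPR at most $\alpha$. Then the indicators in $M_n$ equal one, and
$$0\le\frac1n\sum_ua_u(X_u)+\psi_n-\frac1n\sum_uPa_u\le2\psi_n.$$
Adding the last two displays proves b) for block $k$. The next detector either satisfies $Ph\le U_k(h)\le\alpha$ or flags everything, so it is safe. Keeping the current detector would also be safe. This completes the induction. ∎

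**Proof of Proposition 3c).** Conservative past thresholds contribute to $\Gamma_k$, so we must show that their effect does not accumulate. Work on the same event. Below, $C$ denotes constants that depend only on $\alpha,\delta,q$.

Let $e_k=Ph_k^\star-P(g_k>\widehat\lambda_k)$. By a) and the nesting of thresholds, $e_k$ is the probability that these two detectors disagree. Put
$$Z_k=\max\Big\{1,\ \max_{1\le l<k}e_l/\psi_{\tau_l}\Big\}.$$

*Step 1: past margins.* The boundary $\psi_n$ is within constant factors of $\sqrt{\ell_n/n}$, and $\ell_n$ is nondecreasing. If $v$ lies in block $l+1$ with $1\le l<k$, then $v\le2\tau_l$. Hence $\psi_{\tau_l}\le C\psi_n\sqrt{n/v}$.

In $\sum_v\omega_v\sqrt{n/v}$, the terms with $v>n/2$ contribute at most $\sqrt2/m$. The other terms have $\omega_v\le4/n^2$ and contribute at most $4\sqrt2/n$. Therefore
$$\sum_{l=1}^{k-1}\ \sum_{v\in\text{block }l+1}\omega_v\psi_{\tau_l}\le C\psi_n/m.\tag{7}$$
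In the first block $a_v=a_v^\star=0$. It follows that $\sum_v\omega_vP(a_v\ne a_v^\star)\le CZ_k\psi_n/m$.

*Step 2: which candidates pass.* Consider a candidate $h\le h_k^\star$ with $Ph_k^\star-Ph=y\psi_n$. By the triangle inequality,
$$\Gamma_k(h)\le y\psi_n/m+\Gamma_k^\star+CZ_k\psi_n/m.$$
Since $k\le n$, we have $L_k=O(\log n)$. The hypotheses then give
$$\epsilon_k:=\frac{L_k}{m\psi_n}+\frac{L_k\Gamma_k^\star}{\psi_n^2}\to0.$$
By b) and $Ph\le\alpha-y\psi_n$, we have $U_k(h)\le\alpha$ whenever
$$y\ge2+10\sqrt{\epsilon_k(y+1+CZ_k)}+8\epsilon_k.$$
Use $\sqrt y\le(1+y)/2$ and $Z_k\ge1$. For large $k$, this condition holds for all $y\ge y_k:=2+C\sqrt{\epsilon_kZ_k}$.

*Step 3: the recursion.* The FPRs of the candidates $h\le h_k^\star$ descend from $Ph_k^\star$ to zero in steps of at most $\eta_k$. So either some candidate has $y\in[y_k,y_k+\eta_k/\psi_n]$, or $Ph_k^\star<y_k\psi_n$. Because (Q) selects the lowest passing threshold, both cases give
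$$e_k/\psi_n\le2+C\sqrt{\epsilon_kZ_k}+\eta_k/\psi_n.$$
For large $k$, the right side is at most $3+\sqrt{Z_k}\le\max\{6,Z_k\}$. Hence $(Z_k)$ is bounded, and the same inequality gives $e_k\le(2+o(1))\psi_n$. Finally, $\alpha-Ph_k^\star\le\eta_k=o(\psi_n)$. ∎
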